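# Frequentist Coverage of Bayesian Credible Regions for Identified Sets without a Differentiable Support Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Simoni proved that a two-sided credible region for an identified set has correct asymptotic frequentist coverage, assuming that the set is convex and that its support function has a uniform linear expansion. We remove both assumptions and find the exact boundary of validity. When the moment inequalities are irredundant, the region calibrated to posterior probability $1-\tau$ has coverage tending to $1-\tau$ if an explicit condition on Lagrange multipliers holds. Otherwise it undercovers at every level. For a polytope with freely estimated intercepts, the condition says that the polytope is simple. We also give a necessary and sufficient condition for the Bernstein–von Mises theorem for the directed Hausdorff distances, and a corrected radius that is uniformly valid without linear independence of the constraints.

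## 1 Introduction

### 1.1 Partially identified models

In a moment inequality model the data determine a parameter $\phi$, and the structural parameter is known only to lie in

$$\Theta(\phi)=\{\theta\in\Theta:\Psi_i(\theta,\phi)\le 0,\ i=1,\dots,k\}.$$

Liao and Simoni (2013, henceforth LS) contract and expand an estimate of this set by a radius taken from the posterior. Their main result (Theorem 7, which rests on Theorems 3 and 5) says that the two resulting sets enclose the true set with asymptotic frequentist probability at least $1-\tau$. Besides convexity and Slater's condition, they assume:

- linear independence of the active gradients (S3);
- unique support points, or linear constraints with known slopes (S4);
- Lipschitz conditions on multipliers, derivatives and support sets (S6).

These assumptions serve to linearize the support function $S_\phi(p)=\sup_{\theta\in\Theta(\phi)}p^T\theta$ in $\phi$. The published version (Liao and Simoni, 2019) also rests on a linear expansion. In some basic models no such expansion exists.

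**Example 1: interval instrumental regression.** Let $\Theta(\phi)=\{\theta:\phi_1\le\phi_2\theta\le\phi_3\}$, where $\phi_2$ is an unknown invertible $d\times d$ matrix and $\phi_1<\phi_3$. Then

$$S_\phi(p)=\tfrac12p^T\phi_2^{-1}(\phi_1+\phi_3)+\tfrac12\sum_j|(p^T\phi_2^{-1})_j|\,(\phi_3-\phi_1)_j .$$

If $d\ge2$ and $p$ is normal to a facet, this is not differentiable in $\phi_2$.

**Example 2: a bound on total violation.** Let $\Theta(\phi)=\{\theta:\|\phi_2\theta-\phi_1\|_1\le\phi_3\}$, with $\phi_2$ invertible and $\phi_3>0$, written as $2^d$ linear inequalities. For $d\ge3$, S3 fails as well as S4.

### 1.2 Aim of the paper

We determine when these credible regions are confidence regions. The closest earlier work is the following.

- *Frequentist.* Hausdorff statistics are studied by Molchanov (1998) for level sets, by Beresteanu and Molinari (2008) for Aumann expectations, and by Kaido and Santos (2014) for smooth convex models. Chernozhukov, Kocatulum and Menzel (2015) treat one smooth inequality, and replace several by a conservative smooth approximation. Criterion-based regions (Chernozhukov, Hong and Tamer, 2007; Romano and Shaikh, 2010) need less geometry, but they are different regions and are not calibrated by a posterior.
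- *Bayesian.* Moon and Schorfheide (2012) show that credible sets for $\theta$ itself undercover. Kline and Tamer (2016) and Giacomini and Kitagawa (2021) obtain coverage of identified intervals with smooth endpoints. Chen, Christensen and Tamer (2018) calibrate contours of a criterion function. Tamer and Walker (2026) prove posterior consistency with infinite-dimensional $\phi$.
- *Nondifferentiable functionals.* The bootstrap and the posterior do not reproduce the sampling law of such functionals (Dümbgen, 1993; Fang and Santos, 2019; Kitagawa et al., 2020). For the value of a linear program, Voronin (2025) shows that bootstrap consistency requires unique primal and dual solutions. Kaplan and Zhuo (2018) relate the size of a Bayesian test to the shape of the null hypothesis.

The last group of results suggests that the LS region should fail in both examples. We show that it is valid in both. Our contributions are these.

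1. We characterize when the Bernstein–von Mises (BvM) theorem holds for the directed Hausdorff distances (Theorem 2).
2. We prove the LS coverage theorem without convexity, S4 or S6, for $\phi$ of any dimension, and with S3 weakened to a condition (C). For irredundant systems, (C) is necessary and sufficient for the exactly calibrated region to be valid, and its coverage is then asymptotically exact (Theorem 3).
3. We show that the two halves of the region err in opposite directions. Asymptotically, the inner set does not undercover and the outer set does not overcover (Theorem 4).
4. We give a corrected radius that is uniformly valid without (C), and that is asymptotically equal to the credible radius under S3 (Theorem 5).

The proofs borrow several ideas. Bounding a perturbed value by the least and greatest multiplier goes back to Gauvin and Tolle (1977). Lemma A.1 is a form of the stability theorem of Robinson (1976). Theorem 5 uses the rescaling device of Dümbgen (1993) and Hong and Li (2018), together with limits of slackness sets as in Andrews and Soares (2010) and Bugni, Canay and Shi (2015).

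## 2 Setup and prior specification

Let $\Theta\subset\mathbb R^d$ be compact, and give $\mathcal C=C(\Theta,\mathbb R^k)$ the supremum norm. We assume $\Psi_\phi=\Psi(\cdot,\phi)\in\mathcal C$, and write $[\psi\le g]=\{\theta\in\Theta:\psi(\theta)\le g(\theta)\}$.

The symbols $\Psi_0,\Theta_0$ refer to the true value $\phi_0$, and $\hat\Psi,\hat\Theta$ to an estimator $\hat\phi$ based on data $D_n$ with law $P_0$. Put $Act(\theta)=\{i:\Psi_{0,i}(\theta)=0\}$. No prior on $\theta$ is needed.

**Assumption 1.** The set $\Theta_0$ is nonempty and lies in the interior of $\Theta$. For each $\theta\in\Theta_0$, the functions $\Psi_{0,i}$, $i\in Act(\theta)$, are continuously differentiable near $\theta$, and some vector $v_0$ satisfies $\nabla\Psi_{0,i}(\theta)^Tv_0<0$ for all $i\in Act(\theta)$.

This is the Mangasarian–Fromovitz condition. In convex models it follows from Slater's condition, so S1 and S2 of LS imply it. Under Assumption 1, $\partial\Theta_0=\{\theta\in\Theta_0:Act(\theta)\neq\emptyset\}$.

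**Assumption 2.** There is a centered Gaussian element $G$ of $\mathcal C$, with law $\gamma$, such that:

(i) $Z_n=\sqrt n(\Psi_0-\hat\Psi)$ converges in law to $G$;

(ii) the posterior law $\Pi_n$ of $W_n=\sqrt n(\hat\Psi-\Psi_\phi)$ converges weakly to $\gamma$ in probability.

The support $\mathbb H$ of $\gamma$ is a closed linear subspace of $\mathcal C$. Both prior schemes of LS are covered.

- *Semiparametric prior.* Suppose $\phi$ is finite-dimensional and satisfies the BvM assumption S5 of LS. We read their efficiency assumption on $\hat\phi$ as saying that it is asymptotically equivalent to the center of that normal approximation. If $\nabla_\phi\Psi$ is continuous, the delta method gives Assumption 2 with $G=\nabla_\phi\Psi(\cdot,\phi_0)\xi$ and $\xi\sim N(0,I_{\phi_0}^{-1})$.
- *Nonparametric prior.* Let $\phi=F$ have a Dirichlet process prior, let $\Psi(\theta,F)=\int m(x,\theta)\,dF(x)$, and let $\hat\phi$ be the empirical law. Suppose the supremum and the Lipschitz constant of $m(x,\cdot)$ are square integrable under the true law and the base measure. The class is then Donsker, and the Dirichlet posterior has the same Gaussian limit as the empirical process (Ghosal and van der Vaart, 2017, Theorem 12.2).

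Define the envelope $B^\epsilon=\{x:d(x,B)\le\epsilon\}$ and the contraction $B^{-\epsilon}=\{x:d(x,\mathbb R^d\setminus B)>\epsilon\}$. LS use a weak inequality in the contraction, which changes none of the limits below. Put

$$\rho^+(A,B)=\sup_{x\in A}d(x,B),\qquad \rho^-(A,B)=\sup_{x\notin A}d(x,\mathbb R^d\setminus B),\qquad \rho=\rho^+\vee\rho^-,$$

with $\sup\emptyset=0$ and $d(x,\emptyset)=\infty$. Each of these satisfies the triangle inequality, and

$$A\subset B^\epsilon\iff\rho^+(A,B)\le\epsilon,\qquad B^{-\epsilon}\subset A\iff\rho^-(A,B)\le\epsilon .$$

The Hausdorff distance is $d_H(A,B)=\rho^+(A,B)\vee\rho^+(B,A)$. For compact convex sets, $\rho^+(A,B)=\sup_{\|p\|=1}(S_A(p)-S_B(p))_+$.

## 3 Inference for $\Theta(\phi)$

### 3.1 Local behavior of the identified set

For $\theta\in\partial\Theta_0$, $i\in Act(\theta)$ and $g\in\mathcal C$, put

$$a_i(\theta)=\frac{\nabla\Psi_{0,i}(\theta)}{\|\nabla\Psi_{0,i}(\theta)\|},\qquad \bar g_i(\theta)=\frac{g_i(\theta)}{\|\nabla\Psi_{0,i}(\theta)\|}.$$

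The multipliers for a direction $p$ form the set $\Lambda(\theta,p)=\{\lambda\in\mathbb R_+^{Act(\theta)}:\sum_i\lambda_ia_i(\theta)=p\}$. Let $\mathcal N$ be the set of pairs $(\theta,p)$ with $\theta\in\partial\Theta_0$, $\|p\|\le1$ and $\Lambda(\theta,p)\ne\emptyset$. Define

$$L^+(g)=\sup_{(\theta,p)\in\mathcal N}\ \min_{\lambda\in\Lambda(\theta,p)}\lambda^T\bar g(\theta),\qquad U^+(g)=\sup_{(\theta,p)\in\mathcal N}\ \max_{\lambda\in\Lambda(\theta,p)}\lambda^T\bar g(\theta),$$

$$L^-(g)=\sup_{\theta\in\partial\Theta_0}\ \min_{i\in Act(\theta)}(-\bar g_i(\theta))_+,\qquad U^-(g)=\sup_{\theta\in\partial\Theta_0}\ \max_{i\in Act(\theta)}(-\bar g_i(\theta))_+ .$$

These four functionals are nonnegative, positively homogeneous and Lipschitz (Appendix A). The next result takes the place of the linear expansion.

**Theorem 1.** *Let Assumption 1 hold. Let $0<t_n\to0$, and let $z_n\to z$ and $w_n\to w$ in $\mathcal C$. Put*

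$$A_n=[\Psi_0\le t_n(z_n+w_n)],\qquad B_n=[\Psi_0\le t_nz_n],\qquad R_n^\pm=\rho^\pm(A_n,B_n)/t_n .$$

*(i) For each sign, $L^\pm(w)\le\liminf R_n^\pm\le\limsup R_n^\pm\le U^\pm(w)$.*

*(ii) If $z=-w$, then $R_n^+\to U^+(w)$ and $R_n^-\to L^-(w)$.*

*(iii) If $z=sw$ with $s\ge0$, then $R_n^+\to L^+(w)$.*

In the application, $B_n$ is the estimated set. If $A_n$ is a posterior draw, (i) bounds the radii whatever the estimation error $z$. If $A_n$ is the true set, we are in case (ii). Thus the true set attains the upper bound for the outer radius and the lower bound for the inner radius.

### 3.2 Posterior of the support function

Let $J_n(A)=\sqrt n\,\big(\rho^+(A,\hat\Theta),\rho^+(\hat\Theta,A)\big)$. In convex models the components of $J_n(\Theta(\phi))$ are the largest upward and downward deviations of $\sqrt n(S_\phi-S_{\hat\phi})$, and their maximum is the statistic of LS. Consider the condition

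$$L^+=U^+\quad\text{on }\mathbb H. \tag{R}$$

**Theorem 2 (BvM).** *Under Assumptions 1 and 2, $J_n(\Theta_0)$ converges in law to $(U^+(G),L^+(-G))$. The posterior law of $J_n(\Theta(\phi))$ converges weakly in probability to the same limit if and only if (R) holds.*

Each of the following implies (R).

(a) *S3 alone.* Every nonempty $\Lambda(\theta,p)$ is then a singleton. This covers Example 1.

(b) *For all $\theta\in\partial\Theta_0$ and $g\in\mathbb H$, some $v$ solves $\nabla\Psi_{0,i}(\theta)^Tv=g_i(\theta)$ for all $i\in Act(\theta)$.* Then $\lambda^T\bar g(\theta)=p^Tv$ throughout $\Lambda(\theta,p)$.

This covers Example 2. There $\Psi_s=s^T(\phi_2\theta-\phi_1)-\phi_3$ for $s\in\{-1,1\}^d$, and each $g\in\mathbb H$ has the form $g_s(\theta)=s^T(B\theta+b)+\beta$. At the true $\phi$, a solution is $v=\phi_2^{-1}\{B\theta+b+\beta(\phi_2\theta-\phi_1)/\phi_3\}$.

(c) *In the convex semiparametric setting, $S_\phi(p)$ has a linear expansion at $\phi_0$ uniformly in $p$.* Then $\rho^+(\Theta(\phi_0+th),\Theta_0)/t$ and $\rho^+(\Theta_0,\Theta(\phi_0-th))/t$ have the same limit as $t\downarrow0$. By Theorem 1 these limits are $L^+(w)$ and $U^+(w)$, where $w=-\nabla_\phi\Psi(\cdot,\phi_0)h$.

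By (c) and Example 1, condition (R) is strictly weaker than a uniform linear expansion.

## 4 Bayesian credible region

Fix $\tau\in(0,1)$. For a functional $f\ge0$ put $Q(f)=\inf\{c:\gamma(f\le c)\ge1-\tau\}$. Posterior quantiles are defined in the same way.

### 4.1 Two-sided credible region for $\Theta(\phi)$

Let $q_\tau$ be the posterior $(1-\tau)$-quantile of $\sqrt n\rho(\Theta(\phi),\hat\Theta)$. It is the smallest $q$ such that

$$P\big(\hat\Theta^{-q/\sqrt n}\subset\Theta(\phi)\subset\hat\Theta^{q/\sqrt n}\mid D_n\big)\ge1-\tau .$$

LS use the corresponding quantile $q^H_\tau$ of $\sqrt n\,d_H(\Theta(\phi),\hat\Theta)$, and treat the two calibrations as identical. They differ when the set has corners. For $A=[-\frac12,\frac12]^2$ and $B=[-1,1]^2$, we have $\rho=\frac12$ but $d_H=1/\sqrt2$. We therefore treat both. Put

$$c_n=P_0\big(\hat\Theta^{-q_\tau/\sqrt n}\subset\Theta_0\subset\hat\Theta^{q_\tau/\sqrt n}\big),$$

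and define $c_n^H$ likewise with $q_\tau^H$.

Call the system *irredundant* if, whenever $\theta\in\Theta_0$ and $i\in Act(\theta)$, the point $\theta$ is a limit of points of $\Theta_0$ at which only $i$ is active. Then $L^-=U^-$ by continuity. A polytope described by its facets is irredundant. So is any system satisfying S3, because the active rows then form an open map near $\theta$.

Put $T=U^+\vee L^-$ and $M(w)=U^+(w)\vee U^+(-w)$. The following condition is implied by (R):

$$U^+\le L^+\vee L^-\quad\text{on }\mathbb H. \tag{C}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $Q(T)>0$.*

*(i) If (C) holds, then $\liminf c_n\ge1-\tau$ and $\liminf c_n^H\ge1-\tau$.*

*(ii) Suppose the system is irredundant. If (C) holds, then $c_n\to1-\tau$. If (C) fails, then $\limsup c_n<1-\tau$.*

*(iii) If (R) holds, then $c_n^H\to\gamma(T\le Q(M))$. This limit exceeds $1-\tau$ unless $T=M$ on $\mathbb H$.*

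The requirement $Q(T)>0$ excludes a degenerate limit. Suppose that $\operatorname{Var}G_i(\theta)>0$ for one pair with $\theta\in\partial\Theta_0$ and $i\in Act(\theta)$. Since $U^+(G)\ge\bar G_i(\theta)$, we get $Q(T)\ge Q(U^+)>0$ for $\tau<1/2$. In an irredundant system $T(G)\ge|\bar G_i(\theta)|$, so every $\tau$ is allowed.

Part (i) gives the conclusion of Theorem 7 of LS. Part (iii) shows that their radius can be strictly conservative. This happens for a rectangle with four free intercepts, where $\bar w\equiv-1$ gives $T=1$ and $M=\sqrt2$. The radius $q_\tau$ removes this loss.

### 4.2 One-sided credible regions

Let $q_\tau^\pm$ be the posterior $(1-\tau)$-quantiles of $\sqrt n\rho^\pm(\Theta(\phi),\hat\Theta)$. Put

$$c_n^+=P_0\big(\Theta_0\subset\hat\Theta^{q_\tau^+/\sqrt n}\big),\qquad c_n^-=P_0\big(\hat\Theta^{-q_\tau^-/\sqrt n}\subset\Theta_0\big).$$

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

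*(i) If $Q(L^-)>0$, then $\liminf c_n^-\ge1-\tau$.*

*(ii) Let $Q(U^+)>0$. Then $\limsup c_n^+\le1-\tau$, and $c_n^+\to1-\tau$ under (R). If some $w\in\mathbb H$ has $L^+(w)<U^+(w)$ and $U^+(-w)>0$, then $\limsup c_n^+<1-\tau$.*

In linear models these conditions become combinatorial. Recall that a $d$-dimensional polytope is *simple* if each vertex lies on exactly $d$ facets.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $\Psi_0$ be affine in $\theta$, and let $\mathbb H$ contain the constant functions.*

*(i) Condition (R) is equivalent to S3. For $\tau<1/2$, $c_n^+\to1-\tau$ under S3, and $\limsup c_n^+<1-\tau$ otherwise.*

*(ii) Suppose the inequalities correspond one-to-one to the facets of $\Theta_0$. For every $\tau$, $c_n\to1-\tau$ if $\Theta_0$ is simple, and $\limsup c_n<1-\tau$ otherwise.*

The hypothesis on $\mathbb H$ holds when the estimated coefficients include all intercepts and have a nonsingular limiting covariance. The slopes may be known or estimated.

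Under the hypotheses of (ii), the region is therefore valid for every polygon and invalid for an octahedron. Yet it is valid for the octahedron of Example 2. Validity depends on the directions of the sampling noise as well as on the shape of the set.

### 4.3 Uniformity

Choose $\kappa_n\to\infty$ with $\kappa_n/\sqrt n\to0$. From each posterior draw form

$$\Psi^{(1)}=\hat\Psi-\kappa_n(\Psi_\phi-\hat\Psi),\qquad\Psi^{(2)}=\hat\Psi+\kappa_n(\Psi_\phi-\hat\Psi),$$

$$\tilde J=\frac{\sqrt n}{\kappa_n}\max\Big\{\rho^+\big(\hat\Theta,[\Psi^{(1)}\le0]\big),\ \max_{i\le k}\rho^+\big(\hat\Theta,[\Psi_i^{(2)}\le0]\big)\Big\}.$$

Let $\tilde q_\tau$ be the larger of $q_\tau$ and the posterior $(1-\tau)$-quantile of $\tilde J$. The two-sided region with this radius has posterior probability at least $1-\tau$ in every sample. It requires no estimates of gradients or multipliers. Denote its frequentist coverage by $\tilde c_n$.

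Consider data laws $P_n$ with true moment functions $\Psi_n$ and identified sets $\Theta_n$. Call the sequence *convergent* if:

- $\Psi_n\to\Psi_0$ in $\mathcal C$, and $\Psi_0$ satisfies Assumption 1;
- Assumption 2 holds under $P_n$, with $Z_n=\sqrt n(\Psi_n-\hat\Psi)$;
- for all $\theta\in\partial\Theta_0$ and $i\in Act(\theta)$, we have $\Psi_{n,i}\to\Psi_{0,i}$ in $C^1$ near $\theta$ and $\operatorname{Var}G_i(\theta)>0$.

No rate is imposed on $\Psi_n-\Psi_0$. Coverage now refers to $\Theta_n$ under $P_n$.

**Theorem 5.** *Along every convergent sequence:*

*(i) $\liminf\tilde c_n\ge1-\tau$.*

*(ii) If $\Psi_n=\Psi_0$ and the system is irredundant, then $\tilde c_n\to1-\tau$. If (C) also holds, then $\tilde q_\tau-q_\tau\to0$ in probability.*

*(iii) If $\Psi_0$ satisfies S3, then the uncorrected coverage satisfies $c_n\to1-\tau$.*

The proof applies equally along subsequences. Hence (i) holds uniformly over any class of laws in which every sequence, along any sample sizes, has a convergent subsequence. The same is true of (iii) if all the limits satisfy S3.

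## 5 Conclusions

Frequentist validity of the two-sided credible region does not require a differentiable support function. Flat faces with estimated slopes and nonconvexity are harmless. Undercoverage can arise only from nonunique multipliers, and for irredundant systems (C) says exactly when it does.

Three limits remain. With redundant inequalities we prove only that (C) is sufficient. We do not claim that (C) is necessary for the Hausdorff radius $q_\tau^H$. Assumption 1 is kept throughout, so inequalities that collapse into equalities are not covered. Equalities that are declared as such are treated at the end of Appendix C.

## Appendix A. Preliminaries

**Multipliers.** The pairs $(\theta,\lambda)$ with $\theta\in\partial\Theta_0$ and $\lambda$ a probability vector supported on $Act(\theta)$ form a compact set. On this set, $\sum_i\lambda_ia_i(\theta)$ is continuous, and it is nonzero by Assumption 1. Hence the sets $\Lambda(\theta,p)$ are bounded uniformly over $\mathcal N$. Also, $\|\nabla\Psi_{0,i}\|$ is bounded away from zero on the compact part of $\Theta_0$ where $i$ is active.

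It follows that $L^\pm$ and $U^\pm$ are Lipschitz. They are clearly positively homogeneous, and the choice $p=0$ shows that $L^+\ge0$. Since $\sum_i\lambda_i\ge1$ when $\|p\|=1$,

$$L^-(g)\le L^+(-g). \tag{A.1}$$

Let $K_\theta(g)=\{v:a_i(\theta)^Tv\le\bar g_i(\theta),\ i\in Act(\theta)\}$, which is $\mathbb R^d$ at interior points. It is nonempty because it contains large multiples of $v_0$. We use linear programming duality and the formula $d(0,K)=\sup_{\|p\|\le1}(-\sup_{v\in K}p^Tv)$ for closed convex $K$. They give

$$\sup_{v\in K_\theta(g)}p^Tv=\min_{\lambda\in\Lambda(\theta,p)}\lambda^T\bar g(\theta)=:\sigma_{\theta,p}(g),\qquad U^+(g)=\sup_{\theta\in\partial\Theta_0}d(0,K_\theta(-g)), \tag{A.2}$$

where $\min\emptyset=\infty$.

**Feasible points.** Let $\Psi_n\to\Psi_0$ as in Section 4.3. Outside the proof of Theorem 5, take $\Psi_n=\Psi_0$. If $x_n,y_n\to\theta\in\Theta_0$ and $i\in Act(\theta)$, the mean value theorem gives

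$$\Psi_{n,i}(y_n)-\Psi_{n,i}(x_n)=\nabla\Psi_{0,i}(\theta)^T(y_n-x_n)+o(\|y_n-x_n\|). \tag{A.3}$$

Let $0<t_n\to0$ and $g_n\to g$ in $\mathcal C$. The sets $[\Psi_n\le t_ng_n]$ are eventually nonempty, because $\Theta_0$ contains a strictly feasible point. Any limit of points of these sets lies in $\Theta_0$.

**Lemma A.1.** *If $x_n\to\theta\in\Theta_0$ and $\Psi_{n,i}(x_n)\le t_ng_i(\theta)+o(t_n)$ for all $i\in Act(\theta)$, then $d(x_n,[\Psi_n\le t_ng_n])=o(t_n)$.*

*Proof.* Fix $\epsilon>0$. By (A.3), the point $x_n+\epsilon t_nv_0$ eventually satisfies the constraints in $Act(\theta)$. It converges to $\theta$, so it eventually lies in $\Theta$ and satisfies the other constraints too. ∎

**Lemma A.2.** *Let $f:\mathcal C\to[0,\infty)$ be Lipschitz and positively homogeneous. Then $f(G)$ has no atom in $(0,\infty)$. If $Q(f)>0$, its distribution function is strictly increasing there, and $\gamma(f<Q(f))=\gamma(f\le Q(f))=1-\tau$.*

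*Proof.* A real Lipschitz function on a separable Banach space is Gâteaux differentiable almost everywhere with respect to any Gaussian measure of full support (Phelps, 1978). We apply this on $\mathbb H$.

Fix $c>0$ and a nonzero $h$ in the Cameron–Martin space of $\gamma$. Write $G=\xi h+G'$, where $\xi$ is a nondegenerate normal variable independent of $G'$. On each line parallel to $h$, the set $\{f=c\}$ has at most countably many isolated points. So $Df(g)h=0$ for almost every $g$ in $\{f=c\}$.

Countably many such $h$ are dense in $\mathbb H$, so $Df(g)=0$ for almost every such $g$. But homogeneity gives $Df(g)g=f(g)=c$. Hence $\gamma(f=c)=0$.

If $Q(f)>0$, then $f$ does not vanish identically on $\mathbb H$. For $0<c<c'$, the open set $\{c<f<c'\}$ therefore meets $\mathbb H$ and has positive measure. ∎

## Appendix B. Proof of Theorem 1

For the upper bounds we take arbitrary points $x_n$ in the relevant sets and pass to subsequences freely.

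*Step 1: outer upper bound.* Let $x_n\in A_n$ with $x_n\to\theta$. By (A.2), there is $v\in K_\theta(-w)$ with $\|v\|\le U^+(w)$. By (A.3), for $i\in Act(\theta)$,

$$\Psi_{0,i}(x_n+t_nv)\le t_n(z_i+w_i)(\theta)-t_nw_i(\theta)+o(t_n)=t_nz_i(\theta)+o(t_n).$$

Lemma A.1 gives $d(x_n,B_n)\le t_nU^+(w)+o(t_n)$.

*Step 2: outer lower bound.* Fix $\theta\in\partial\Theta_0$ and $v\in K_\theta(z+w)$. By Lemma A.1, there are $x_n\in A_n$ with $x_n=\theta+t_nv+o(t_n)$. Let $y_n\in B_n$ be nearest to $x_n$. By Step 1, $(y_n-\theta)/t_n$ is bounded, and by (A.3) its limit points lie in $K_\theta(z)$. Hence

$$\liminf R_n^+\ge d(v,K_\theta(z)). \tag{B.1}$$

For $(\theta,p)\in\mathcal N$, the right side is at least $p^Tv-\sigma_{\theta,p}(z)$. Maximize over $v$. Since a minimum of linear functions is superadditive,

$$\liminf R_n^+\ge\sigma_{\theta,p}(z+w)-\sigma_{\theta,p}(z)\ge\sigma_{\theta,p}(w).$$

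Thus $\liminf R_n^+\ge L^+(w)$.

If $z=-w$, take $v=0$ in (B.1). Then (A.2) and Step 1 give $R_n^+\to U^+(w)$.

*Step 3: inner upper bound.* Only points of $B_n\setminus A_n$ contribute to $\rho^-$. Let such points $x_n$ converge to $\theta$ and violate a fixed constraint $i$ of $A_n$. Then $i\in Act(\theta)$. For $c>(-\bar w_i(\theta))_+$, (A.3) shows that $x_n+ct_na_i(\theta)$ eventually violates constraint $i$ of $B_n$. Hence

$$\limsup d(x_n,\mathbb R^d\setminus B_n)/t_n\le(-\bar w_i(\theta))_+\le U^-(w). \tag{B.2}$$

*Step 4: inner lower bound.* Fix $\theta\in\partial\Theta_0$ with $m=\min_{i\in Act(\theta)}(-\bar w_i(\theta))>0$, and let $0<\epsilon<m/2$. Choose $v$ outside $K_\theta(z+w)$ but within distance $\epsilon$ of it. Then $\theta+t_nv\notin A_n$ eventually.

For $\|y\|\le m-2\epsilon$ and $i\in Act(\theta)$, we have $a_i(\theta)^T(v+y)\le\bar z_i(\theta)-\epsilon$. So $B_n$ eventually contains the ball of radius $t_n(m-2\epsilon)$ around $\theta+t_nv$. This gives $\liminf R_n^-\ge L^-(w)$ and completes (i).

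*Step 5: the inner limit when $z=-w$.* By (i), $\rho^-(A_n,\Theta_0)=o(t_n)$. By the triangle inequality, it suffices to prove the upper bound $L^-(w)$ when $A_n=\Theta_0$.

Let $x_n\in B_n\setminus\Theta_0$ converge to $\theta$. Near $\theta$, the functions $\Psi_{0,i}$, $i\in Act(\theta)$, decrease along $v_0$ at a rate bounded away from zero. So there is a smallest $r_n>0$ with $\theta_n=x_n+r_nv_0\in\Theta_0$, and $r_n=O(t_n)$.

The point $\theta_n$ lies on $\partial\Theta_0$. Along a subsequence, $Act(\theta_n)$ is a fixed nonempty set $I\subset Act(\theta)$. For every $i\in I$ we have $\Psi_{0,i}(x_n)>\Psi_{0,i}(\theta_n)=0$, so (B.2) applies to each such $i$. The resulting bound is

$$\min_{i\in I}(-\bar w_i(\theta))_+=\lim_n\min_{i\in I}(-\bar w_i(\theta_n))_+\le L^-(w).$$

This completes (ii).

*Step 6: the outer limit when $z=sw$.* Let $x_n\in A_n$ converge to $\theta$. Let $\theta_n\in\Theta_0$ be nearest to $x_n$, and put $\delta_n=\|x_n-\theta_n\|$. By (i), $\delta_n=O(t_n)$.

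Suppose $\delta_n>0$ and put $p_n=(x_n-\theta_n)/\delta_n$. The Karush–Kuhn–Tucker conditions for the nearest point hold under Assumption 1, and they say that $(\theta_n,p_n)\in\mathcal N$. Eventually $Act(\theta_n)\subset Act(\theta)$, and for $i\in Act(\theta_n)$, (A.3) gives

$$a_i(\theta_n)^T(x_n-\theta_n)\le t_n(1+s)\bar w_i(\theta_n)+o(t_n).$$

Weight these inequalities by a multiplier attaining $\sigma_{\theta_n,p_n}(w)$ and add them. The multipliers are bounded, so $\delta_n\le t_n(1+s)L^+(w)+o(t_n)$. This also holds when $\delta_n=0$.

Now put $y_n=x_n+(\theta_n-x_n)/(1+s)$. For $i\in Act(\theta)$, (A.3) gives

$$\Psi_{0,i}(y_n)=\tfrac{s}{1+s}\Psi_{0,i}(x_n)+\tfrac1{1+s}\Psi_{0,i}(\theta_n)+o(t_n)\le t_nsw_i(\theta)+o(t_n).$$

By Lemma A.1, $d(x_n,B_n)\le\delta_n/(1+s)+o(t_n)\le t_nL^+(w)+o(t_n)$. Together with (i), this proves (iii). ∎

## Appendix C. Proofs of Theorems 2–4 and Corollary 1

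**A common construction.** For fixed $x$, the distances from $x$ to $[\psi\le0]$ and to its complement are semicontinuous in $\psi$. For nonempty sets, $\rho^+(A,B)=\sup_{x\in\mathbb Q^d}\{d(x,B)-d(x,A)\}$, and the same formula applied to complements gives $\rho^-$. So all the quantiles and coverage events are measurable functions of $(Z_n,\Pi_n)$.

By Skorokhod's representation theorem we may assume that $(Z_n,\Pi_n)\to(Z,\gamma)$ almost surely, where $Z\sim\gamma$. Fix such an outcome. A second application gives, on an auxiliary space with probability $P^*$, variables $W_n\sim\Pi_n$ converging almost surely to $W\sim\gamma$. With $t_n=n^{-1/2}$,

$$\hat\Theta=[\Psi_0\le t_nZ_n],\qquad\Theta(\phi)=[\Psi_0\le t_n(Z_n+W_n)].$$

So the posterior radii are the $R_n^\pm$ of Theorem 1 with $(z,w)=(Z,W)$. Write $R_n=R_n^+\vee R_n^-$. The true set corresponds to $w_n=-Z_n$, so

$$\sqrt n\rho^+(\Theta_0,\hat\Theta)\to U^+(-Z),\qquad\sqrt n\rho^-(\Theta_0,\hat\Theta)\to L^-(-Z). \tag{C.1}$$

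In particular, $\sqrt n\rho(\Theta_0,\hat\Theta)\to T(-Z)$.

Let $q_n$ be the $(1-\tau)$-quantile of a variable $V_n$ under $P^*$, and let $f$ be as in Lemma A.2 with $Q(f)>0$. Fatou's lemma gives the first two of the following facts. The third follows from the second and Lemma A.2.

- (Q1) If $\liminf V_n\ge f(W)$ almost surely, then $\liminf q_n\ge Q(f)$.
- (Q2) If $P^*(\limsup V_n<c)>1-\tau$, then $q_n\le c$ eventually.
- (Q3) If $\limsup V_n\le f(W)$ almost surely, then $\limsup q_n\le Q(f)$.

Suppose the radius needed to cover the true set converges to $f(-Z)$, and recall that $-Z\sim\gamma$. If the conclusion of (Q1) holds for almost every outcome, coverage occurs eventually on $\{f(-Z)<Q(f)\}$. The lower limit of the coverage probability is then at least $1-\tau$. If the conclusion of (Q3) holds, coverage fails eventually on $\{f(-Z)>Q(f)\}$. The upper limit is then at most $1-\tau$.

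Finally, let $R^\pm(t,z,w)=\rho^\pm([\Psi_0\le t(z+w)],[\Psi_0\le tz])/t$. Theorem 1 holds for all sequences, which gives the following.

- (N) If Theorem 1 bounds $\limsup R_n^\pm$ by $b$ at $(z_0,w_0)$, and $b'>b$, then there is $\delta>0$ such that $R^\pm(t,z,w)<b'$ whenever $t$, $\|z-z_0\|$ and $\|w-w_0\|$ are all less than $\delta$.

**Proof of Theorem 2.** Theorem 1(iii) with $s=0$ gives $\sqrt n\rho^+(\hat\Theta,\Theta_0)\to L^+(Z)$. With (C.1) and the symmetry of $\gamma$, this gives the sampling limit.

Suppose (R) holds. Apply Theorem 1(i) with $(z,w)=(Z,W)$ and with $(z,w)=(Z+W,-W)$. This gives $J_n(\Theta(\phi))\to(U^+(W),L^+(-W))$, as required.

Conversely, suppose $L^+(w_0)<b'<U^+(w_0)$ for some $w_0\in\mathbb H$. Apply (N) at $(0,w_0)$, using Theorem 1(iii). Let $f$ equal $\min(U^+,b')$ on the open $\delta$-ball around $w_0$, and equal $U^+$ elsewhere. The event $\|Z\|<\delta$ has positive probability, and on it $\limsup R_n^+\le f(W)$. On this event, therefore,

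$$\limsup E^*\arctan R_n^+\le E\arctan f(G)<E\arctan U^+(G).$$

The last inequality is strict because $f<U^+$ on a neighborhood of $w_0$. So the posterior law does not converge in probability to the sampling limit. ∎

**Proof of Theorem 3.** (i) Under (C), $L^+\vee L^-=T$ on $\mathbb H$. Theorem 1(i) then gives $\liminf R_n\ge T(W)$. Together with (A.1), it also gives

$$\liminf\sqrt n\,d_H(\Theta(\phi),\hat\Theta)\ge L^+(W)\vee L^+(-W)\ge T(W).$$

Both claims follow from (Q1).

(ii) Write $Q=Q(T)$. Irredundancy gives $T=U^+\vee U^-$, so $\limsup R_n\le T(W)$. By (Q3), $\limsup q_\tau\le Q$. Under (C), this and (i) give $q_\tau\to Q$ and $c_n\to1-\tau$.

Now suppose (C) fails at $w_0\in\mathbb H$. Rescale $w_0$ so that

$$b:=L^+(w_0)\vee U^-(w_0)<U^+(w_0)=T(w_0)=Q.$$

Since $U^+(w_0)>0$, some active pair has $\bar w_{0,i}(\theta)>0$. Hence $T(-w_0)\ge U^-(-w_0)>0$. Choose $s>0$ such that $z_0=sw_0$ satisfies $T(-z_0)=Q$.

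By parts (i) and (iii) of Theorem 1, both radii have upper limit at most $b$ at $(z_0,w_0)$. Fix $b'\in(b,Q)$ and take a $\delta$ from (N) that serves for both signs. The open set

$$O=\{w:\|w-w_0\|<\delta,\ T(w)>Q\}$$

contains $(1+\epsilon)w_0$ for small $\epsilon>0$, so $\gamma(O)>0$. By Lemma A.2, there is $c\in(b',Q)$ with $\gamma(T<c)+\gamma(O)>1-\tau$.

Suppose $\|Z-z_0\|<\delta$. Then $\limsup R_n<c$ on each of the disjoint events $\{T(W)<c\}$ and $\{W\in O\}$. By (Q2), $q_\tau\le c$ eventually. Coverage therefore fails eventually whenever $Z$ lies in

$$O'=\{z:\|z-z_0\|<\delta,\ c<T(-z)<Q\}.$$

This open set contains $(1-\epsilon)z_0$ for small $\epsilon>0$, so $\gamma(O')>0$. Coverage also fails eventually on the disjoint event $\{T(-Z)>Q\}$, which has probability $\tau$. Hence $\limsup c_n\le1-\tau-\gamma(O')$.

(iii) Under (R), the proof of Theorem 2 gives $\sqrt n\,d_H(\Theta(\phi),\hat\Theta)\to M(W)$. By (A.1), $M\ge T$, so $Q(M)>0$ and $q_\tau^H\to Q(M)$. By Lemma A.2,

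$$c_n^H\to\gamma(T\le Q(M))=1-\tau+\gamma(T\le Q(M)<M).$$

If $T(w)<M(w)$ for some $w\in\mathbb H$, then a positive multiple of $w$ lies in the open set $\{T<Q(M)<M\}$. The last term is then positive. ∎

**Proof of Theorem 4.** Part (i) follows from (C.1), the bound $\liminf R_n^-\ge L^-(W)$ and (Q1).

In (ii), the upper bound follows from $\limsup R_n^+\le U^+(W)$ and (Q3). Under (R), (Q1) gives the matching lower bound.

For the strict inequality, rescale the given $w$ to $w_0$ with $U^+(w_0)=Q(U^+)$. Since $U^+(-w_0)>0$, we can choose $z_0=sw_0$ with $s>0$ and $U^+(-z_0)=Q(U^+)$. The argument for Theorem 3(ii) now applies with $U^+$, $R_n^+$ and $L^+(w_0)$ in place of $T$, $R_n$ and $b$. ∎

**Proof of Corollary 1.** All the variances are positive because $\mathbb H$ contains the constants. S3 implies (R) and (C), and for a description by facets S3 is equivalent to simplicity. It remains to treat the case in which S3 fails at some $\theta^*$.

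The vectors $a_i$ do not depend on $\theta$. Take $\mu\ne0$, supported on $Act(\theta^*)$, with $\sum_i\mu_ia_i=0$, and let $\mu^\pm$ be its positive and negative parts. By Assumption 1, both parts are nonzero and

$$p^*=\sum_i\mu_i^+a_i=\sum_i\mu_i^-a_i\ne0 .$$

Normalize so that $\|p^*\|=1$, and pick $j$ with $\mu_j^->0$. Assumption 1 also rules out $a_j=-p^*$, so $\epsilon=1+a_j^Tp^*>0$.

Define a constant function $w$ by $\bar w_i=a_i^Tp^*-\epsilon1\{i=j\}$, with $w_i=0$ for constraints that are never active. Then $\bar w_i\ge-1$ for every constraint that is active somewhere, and $\bar w_j=-1$. In particular, $U^+(-w)\ge1$. The multiplier $\mu^+$ shows that $U^+(w)\ge1$.

We claim that $L^+(w)<1$. The supremum defining $L^+(w)$ is attained, because there are finitely many active sets and the support function of a polyhedron is continuous on its closed domain. Extending multipliers by zero, we have

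$$\sigma_{\theta,p}(w)=p^Tp^*-\epsilon\max_{\lambda\in\Lambda(\theta,p)}\lambda_j .$$

This is less than $1$ if $p\ne p^*$. If $(\theta,p^*)\in\mathcal N$, then $\theta$ and $\theta^*$ both maximize $x\mapsto x^Tp^*$ on $\Theta_0$. Hence $\sum_i\mu_i^-a_i^T(\theta-\theta^*)=0$. Every term is nonpositive, so $\mu^-$ is supported on $Act(\theta)$. Thus $\sigma_{\theta,p^*}(w)\le1-\epsilon\mu_j^-<1$, which proves the claim.

So (R) fails, and Theorem 4(ii) gives (i).

For (ii), add a small positive constant to each $\bar w_i$. The new function has $U^+\ge1$, $L^+<1$ and $L^-<1$. So (C) fails, and Theorem 3(ii) applies. ∎

**Remark (moment equalities).** Suppose some rows are equalities. In Assumption 1, require their gradients to be linearly independent and orthogonal to $v_0$. Impose these rows as equalities in $[\psi\le g]$ and $K_\theta(g)$, and let their multipliers have either sign. Then the statements on $R_n^+$ in Theorem 1, Theorem 2 and Theorem 4(ii) remain true.

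The multiplier bound follows as before, using $\|\lambda\|_1=1$. The only other change is in Lemma A.1, whose hypothesis now holds with equality for these rows. Let $D$ be a right inverse of their Jacobian at $\theta$. Their residual at $x_n+\epsilon t_nv_0+t_nDy$, divided by $t_n$, equals $y+o(1)$ uniformly in $\|y\|\le1$. By Brouwer's theorem it vanishes at some $y_n\to0$, and the corresponding point is eventually feasible.

## Appendix D. Proof of Theorem 5

Put $s_n=\kappa_nt_n$, and use the construction of Appendix C with $\Psi_n$ in place of $\Psi_0$. Then

$$[\Psi^{(1)}\le0]=[\Psi_n\le s_n(Z_n/\kappa_n-W_n)],\qquad[\Psi^{(2)}_i\le0]=[\Psi_{n,i}\le s_n(Z_{n,i}/\kappa_n+W_{n,i})].$$

Steps 1 and 3 of Appendix B use only (A.2), (A.3) and Lemma A.1, so they hold with $\Psi_n$. In particular, $d_H(\hat\Theta,\Theta_n)=O(t_n)$.

**(i)** Consider the compact subsets

$$\mathcal S_n=\{(x,-\Psi_n(x)/s_n):x\in\Theta_n\}$$

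of the compact metrizable space $\Theta\times[0,\infty]^k$. Pass to a nonrandom subsequence along which $\tilde c_n$ tends to its lower limit and $\mathcal S_n$ converges to a set $\mathcal S$ in the Hausdorff metric.

For $(\theta,\xi)\in\mathcal S$ we have $\theta\in\Theta_0$ and $I(\xi):=\{i:\xi_i=0\}\subset Act(\theta)$. Define $K_{\theta,\xi}(g)$ like $K_\theta(g)$, keeping only the constraints in $I(\xi)$. Put

$$T^*(w)=\sup_{(\theta,\xi)\in\mathcal S}\max\Big\{d(0,K_{\theta,\xi}(-w)),\ \max_{i\in I(\xi)}(-\bar w_i(\theta))_+\Big\}.$$

By the duality used in (A.2), $T^*$ is Lipschitz and positively homogeneous.

For large $n$, $\Theta_n$ lies in the interior of $\Theta$, so it contains a point at which some $\Psi_{n,i}$ vanishes. Hence some $(\theta,\xi)\in\mathcal S$ has an index $i\in I(\xi)$. Then $T^*(w)\ge|\bar w_i(\theta)|$, and so $Q(T^*)>0$.

By (Q1) and Lemma A.2, it now suffices to prove

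$$\limsup\sqrt n\rho(\Theta_n,\hat\Theta)\le T^*(-Z),\qquad\liminf\tilde J\ge T^*(W). \tag{D.1}$$

*Outer radius.* Let $x_n\in\Theta_n$, with $(x_n,-\Psi_n(x_n)/s_n)\to(\theta,\xi)\in\mathcal S$ along a subsequence. Take $v\in K_{\theta,\xi}(Z)$ with $\|v\|\le T^*(-Z)$. For $i\in I(\xi)$, (A.3) gives $\Psi_{n,i}(x_n+t_nv)\le t_nZ_i(\theta)+o(t_n)$. The same holds for the other $i\in Act(\theta)$, because $\Psi_{n,i}(x_n)/t_n\to-\infty$ for them. Lemma A.1 gives $d(x_n,\hat\Theta)\le t_nT^*(-Z)+o(t_n)$.

*Inner radius.* Let $x_n\in\hat\Theta\setminus\Theta_n$, with $\Psi_{n,i}(x_n)>0$ for a fixed $i$. Then $\Psi_{n,i}(x_n)=O(t_n)$. A nearest point $x_n'\in\Theta_n$ is within $O(t_n)$ of $x_n$, so $\Psi_{n,i}(x'_n)=O(t_n)=o(s_n)$. Along a subsequence, these points yield a pair $(\theta,\xi)\in\mathcal S$ with $i\in I(\xi)$. The first inequality in (B.2), with $w=-Z$, gives the bound $(\bar Z_i(\theta))_+\le T^*(-Z)$.

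*Lower bound on $\tilde J$.* Fix $(\theta,\xi)\in\mathcal S$. Since $\mathcal S_n\to\mathcal S$ and $d_H(\hat\Theta,\Theta_n)=o(s_n)$, there are $x_n\in\hat\Theta$ with $x_n\to\theta$ and $\Psi_{n,i}(x_n)=o(s_n)$ for $i\in I(\xi)$. Suppose $(y_n-x_n)/s_n\to v$ along a subsequence. Then (A.3) gives two implications.

- If $y_n\in[\Psi^{(1)}\le0]$, then $v\in K_{\theta,\xi}(-W)$.
- If $y_n\in[\Psi_i^{(2)}\le0]$ with $i\in I(\xi)$, then $a_i(\theta)^Tv\le\bar W_i(\theta)$, so $\|v\|\ge(-\bar W_i(\theta))_+$.

Apply these to nearest points $y_n$, along any subsequence on which $\tilde J$ is bounded. This proves (D.1).

**(ii)** By Theorem 1(ii) at scale $s_n$, the first term of $\tilde J$ tends to $U^+(W)$.

For the second term, let $x_n\in\hat\Theta$ converge to $\theta$. If $i\notin Act(\theta)$, then $x_n\in[\Psi^{(2)}_i\le0]$ eventually. If $i\in Act(\theta)$, then $x_n-cs_na_i(\theta)$ eventually lies in this set for every $c>(-\bar W_i(\theta))_+$.

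Hence $\limsup\tilde J\le U^+(W)\vee U^-(W)=T(W)$. Also $\limsup R_n\le T(W)$. By (Q3), $\limsup\tilde q_\tau\le Q(T)$, and with (i) this gives $\tilde c_n\to1-\tau$.

Under (C) we have $q_\tau\to Q(T)$. Since $q_\tau\le\tilde q_\tau$, it follows that $\tilde q_\tau-q_\tau\to0$.

**(iii)** Fix $\theta\in\partial\Theta_0$, and let $D$ be a right inverse of the Jacobian of the active rows at $\theta$. For large $n$, the map $y\mapsto y-\Psi_{n,Act(\theta)}(\theta+Dy)$ has Lipschitz constant at most $\frac12$ on a fixed small ball, and its value at $0$ tends to $0$. It therefore has a fixed point $y_n\to0$. The points $\theta_n=\theta+Dy_n$ converge to $\theta$ and satisfy $\Psi_{n,i}(\theta_n)=0$ for all $i\in Act(\theta)$.

Steps 2 and 4 of Appendix B now hold for $\Psi_n$, with $\theta_n$ as the base point. So all of Theorem 1(i) holds with $\Psi_n$. Under S3 we have $L^\pm=U^\pm$. Therefore the posterior radius tends to $T(W)$, and the radius needed to cover $\Theta_n$ tends to $T(-Z)$. By (Q1) and (Q3), $c_n\to1-\tau$. ∎
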